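\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\hG}{\hat{\mathcal{G}}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Primal Proof of Safe Element Screening\\ for Submodular Function Minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening speeds up Submodular Function Minimization (SFM) by deciding, while a solver is still running, that certain elements lie in every minimizer or in none. The screening rules of Zhang, Hong, Ma, Liu and Zhang rest on one theorem, which locates the optimum of a proximal problem in the intersection of a ball, an $\ell_1$ shell and a plane. Their proof passes to the dual optimum by strong duality and then quotes the theory of the minimum-norm base. In this paper, we prove the same theorem without introducing a dual optimum. Perturbing the primal optimum along a line gives one inequality and a case of equality, and the theorem follows by substituting five vectors. The same lemma shows that all four screening rules are safe. Every fact about submodular functions that we use is derived from the definitions.
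\end{abstract}

\section{Introduction}\label{sec:intro}

Submodular functions \cite{fujishige2005} are the set functions with diminishing returns. Graph cuts and entropies are examples, and many tasks in learning and vision \cite{bach2013} take the form
\begin{equation}
\min_{A\subseteq V}F(A), \tag{SFM}\label{eq:sfm}
\end{equation}
with $F$ submodular on a finite set $V$. A standard approach is to solve a convex proximal problem instead. The signs of its optimum $w^*$ determine the smallest and the largest minimizer of $F$.

Safe screening \cite{elghaoui2012} fixes some variables of an optimization problem before the problem has been solved. Its gap-based version \cite{fercoq2015} uses the current primal and dual iterates to build a region that contains the optimum. Zhang, Hong, Ma, Liu and Zhang \cite{zhang2018} brought this idea to SFM. Their main theorem \cite[Theorem 3]{zhang2018} places $w^*$ in the intersection of a ball, an $\ell_1$ shell and a plane, and their screening rules \cite[Theorems 4 and 5]{zhang2018} are deduced from it.

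The proof in \cite{zhang2018} obtains the ball from strong convexity. For the plane and the shell, it uses a minimax theorem and optimality conditions to identify $-w^*$ with the base of minimum Euclidean norm. The hardest part is the outer radius of the shell. For this it quotes from \cite{bach2013} the fact, due to Fujishige \cite{fujishige1980,fujishige2005}, that this base also solves the dual of \eqref{eq:sfm}. The shortest proof of that fact known to us is the exact case of an argument of Chakrabarty, Jain and Kothari \cite[Section 3.2]{cjk2014}, which also works with the minimum-norm base.

In this paper, we work with $w^*$ alone. Let $f$ be the Lov\'asz extension of $F$. Comparing $w^*$ with $w^*+tv$ for small $t$ shows that
\[
-\langle w^*,v\rangle\le f(v),\qquad\text{with equality if $v$ is a nondecreasing function of $w^*$.}
\]
Every part of the theorem follows by substituting a suitable $v$. In particular, the outer radius of the shell takes one line, with $v=\sign(w^*)$. We need no minimax theorem, subdifferentials, strong convexity estimate or analysis of the minimum-norm base.

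Our contribution is this route to the theorem, and its ingredients have well-known origins. The formula for $f$ as a maximum is due to Edmonds \cite{edmonds1970}; see also \cite{lovasz1983}. The inequality above is the first-order condition for the proximal point of a support function \cite{moreau1965}. The equality comes from the additivity of $f$ on similarly ordered vectors \cite{schmeidler1986}, and it is a primal form of Fujishige's result that the level sets of the minimum-norm base are tight \cite{fujishige1980}. Testing an equation against the sign, or another monotone function, of its solution is a classical way to obtain $L^1$ estimates \cite{brezis1973,benilan1991}.

Sections \ref{sec:basics} and \ref{sec:proof} contain the statements, and Section \ref{sec:comparison} compares the argument with earlier ones. The proofs are in the appendix, where Sections \ref{app:greedy}--\ref{app:main} form the whole proof of the main theorem.

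\medskip
\noindent\textbf{Notations:} Throughout, $V=\{1,\dots,p\}$ with $p\ge1$. For $w\in\R^p$ and $A\subseteq V$, we write $w(A)=\sum_{j\in A}w_j$ and $\{w>0\}=\{j:w_j>0\}$, and similarly for other inequalities. The indicator vector of $A$ is $\one_A$, and $\one=\one_V$. A function $\varphi:\R\to\R$ acts on vectors coordinatewise, and $\sign(0)=0$.

\section{Basics and Motivations}\label{sec:basics}

We first recall three definitions and one elementary lemma, and then explain the idea of the proof. We assume $F(\emptyset)=0$, since subtracting a constant does not change the minimizers.

\begin{definition}[Submodular Function \cite{fujishige2005}]
We call $F:2^V\to\R$ submodular when $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A,B\subseteq V$.
\end{definition}

\begin{definition}[Base Polyhedron \cite{fujishige2005}]
A base of $F$ is a vector $s\in\R^p$ with $s(V)=F(V)$ and $s(A)\le F(A)$ for all $A\subseteq V$. The set of bases is denoted by $B(F)$.
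\end{definition}

\begin{definition}[Lov\'asz Extension \cite{lovasz1983}]\label{def:lovasz}
Given an ordering $j_1,\dots,j_p$ of $V$, put $S_k=\{j_1,\dots,j_k\}$ and $S_0=\emptyset$. The greedy vector $g$ of the ordering has entries $g_{j_k}=F(S_k)-F(S_{k-1})$. The ordering \emph{sorts} $w$ if $w_{j_1}\ge\dots\ge w_{j_p}$, and in that case we set $f(w)=\langle g,w\rangle$.
\end{definition}

A telescoping sum gives $f(\one_A)=F(A)$. From now on $F$ is submodular. The following lemma shows in particular that $f(w)$ does not depend on how ties are broken.

\begin{lemma}[Greedy Formula \cite{edmonds1970}]\label{lem:greedy}
For every $w\in\R^p$, we have $f(w)=\max_{s\in B(F)}\langle s,w\rangle$.
\end{lemma}

The solvers considered in \cite{zhang2018} produce feasible points of the two problems
\begin{align}
&\min_{w\in\R^p}\ P(w):=f(w)+\tfrac12\|w\|_2^2, \tag{Q-P}\label{eq:qp}\\
&\max_{s\in B(F)}\ D(s):=-\tfrac12\|s\|_2^2. \tag{Q-D}\label{eq:qd}
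\end{align}
By Lemma \ref{lem:greedy}, $P$ is strictly convex and tends to infinity with $\|w\|_2$, so it has a unique minimizer $w^*$. For us, \eqref{eq:qd} serves only to define the gap
\[
G(w,s):=P(w)-D(s)=f(w)+\tfrac12\|w\|_2^2+\tfrac12\|s\|_2^2 .
\]

The function $f$ can fail to be smooth only where two coordinates are tied. A general perturbation of $w^*$ breaks ties, so optimality yields only an inequality. A small perturbation in a direction $\varphi(w^*)$ keeps all ties and all strict inequalities. Along such a line $P$ is locally a quadratic polynomial, and its derivative at $w^*$ must vanish. This suggests the following plan.

\smallskip
\noindent\textbf{Step 1:} Record the inequality and the equality given by these perturbations.

\noindent\textbf{Step 2:} Substitute vectors into them to obtain the estimate of $w^*$ and the screening rules.

\section{The Proposed Proof}\label{sec:proof}

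Section \ref{sec:estimation} states the key lemma and the main theorem. Section \ref{sec:rules} derives the screening rules from them.

\subsection{Optimum Estimation}\label{sec:estimation}

The optimality of $w^*$ is used only in the next lemma.

\begin{lemma}\label{lem:key}
For every $v\in\R^p$,
\begin{equation}\label{eq:key}
-\langle w^*,v\rangle\le f(v).
\end{equation}
Equality holds if $v=\varphi(w^*)$ for a nondecreasing function $\varphi:\R\to\R$.
\end{lemma}

The function $\varphi$ need not be continuous, so we may take $\varphi=\sign$. We can now state the main theorem.

\begin{theorem}[Theorem 3 of \cite{zhang2018}]\label{thm:main}
Let $\hat w\in\R^p$, $\hat s\in B(F)$ and $C\subseteq V$ be arbitrary. Then $w^*\in\calB\cap\Omega\cap\calP$, where
\begin{align*}
\calB&=\big\{w:\|w-\hat w\|_2\le\sqrt{2G(\hat w,\hat s)}\big\},\\
\Omega&=\big\{w:F(V)-2F(C)\le\|w\|_1\le\|\hat s\|_1\big\},\\
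\calP&=\big\{w:\langle w,\one\rangle=-F(V)\big\}.
\end{align*}
\end{theorem}

The proof consists of five substitutions in Lemma \ref{lem:key}.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
Vector $v$ & Part of Lemma \ref{lem:key} & Conclusion\\ \hline
$\one$ & equality & $w^*\in\calP$\\
$\sign(w^*)$ & equality & $\|w^*\|_1\le\|\hat s\|_1$\\
$w^*$ & equality & $\|w^*\|_2\le\|\hat s\|_2$\\
$\one_C$ & inequality & $F(V)-2F(C)\le\|w^*\|_1$, using the first row\\
$\hat w$ & inequality & $w^*\in\calB$, using the third row\\ \hline
\end{tabular}
\end{center}

In \cite{zhang2018} the theorem is stated for the reduced function $\hat F$ that remains after earlier rounds of screening. As noted below, $\hat F$ is submodular and vanishes on $\emptyset$, so Theorem \ref{thm:main} applies to it unchanged.

\subsection{Inactive and Active Element Screening}\label{sec:rules}

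Screening needs a link between the signs of $w^*$ and the minimizers of $F$. Zhang et al.\ quote it from \cite[Proposition 8.4]{bach2013}. We obtain it by substituting indicator vectors in Lemma \ref{lem:key}.

\begin{lemma}[Sign Rule \cite{fujishige2005,bach2013}]\label{lem:sign}
The sets $\{w^*>0\}$ and $\{w^*\ge0\}$ both minimize $F$, and every minimizer $A^*$ satisfies $\{w^*>0\}\subseteq A^*\subseteq\{w^*\ge0\}$.
\end{lemma}

Call a pair $(\hE,\hG)$ of subsets of $V$ \emph{safe} if every minimizer of $F$ contains $\hE$ (the active elements) and avoids $\hG$ (the inactive elements). By Lemma \ref{lem:sign}, this is equivalent to the condition $\hE\subseteq\{w^*>0\}$, $\hG\subseteq\{w^*<0\}$ used in \cite{zhang2018}. Screening starts from $(\emptyset,\emptyset)$ and enlarges the pair.

Fix a safe pair such that $\hat V=V\setminus(\hE\cup\hG)$ has $\hat p\ge1$ elements, and put
\[
\hat F(A)=F(\hE\cup A)-F(\hE),\qquad A\subseteq\hat V .
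\]
Then $\hat F(\emptyset)=0$, and $\hat F$ is submodular because $A\mapsto\hE\cup A$ preserves unions and intersections. Fix also $\hat w\in\R^{\hat V}$, $\hat s\in B(\hat F)$ and $C\subseteq\hat V$. In the rest of this subsection, $G$, $\calB$, $\Omega$ and $\calP$ are formed from $\hat F$, and $r=\sqrt{2G(\hat w,\hat s)}$.

\subsubsection{Screening based on $\calB\cap\calP$}

The set $\calB\cap\calP$ is a ball inside a hyperplane, so the range of each coordinate can be read from its center and radius.

\begin{lemma}\label{lem:plane}
Let $\delta=(\hat w(\hat V)+\hat F(\hat V))/\hat p$ and $\rho=\sqrt{(1-1/\hat p)(r^2-\hat p\delta^2)}$. For $j\in\hat V$, the minimum and the maximum of $w_j$ over $\calB\cap\calP$ are
\[
w_j^{\min}=\hat w_j-\delta-\rho,\qquad w_j^{\max}=\hat w_j-\delta+\rho .
\]
\end{lemma}

These are the extrema that \cite[Lemma 2]{zhang2018} expresses as roots of a quadratic. They give the first pair of rules.

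\begin{theorem}[Theorem 4 of \cite{zhang2018}]\label{thm:rules1}
For every $j\in\hat V$ and every minimizer $A^*$ of $F$,
\begin{align}
w_j^{\min}>0&\ \Longrightarrow\ j\in A^*, \tag{AES-1}\\
w_j^{\max}<0&\ \Longrightarrow\ j\notin A^*. \tag{IES-1}
\end{align}
Adding the elements found by these rules to $\hE$ and $\hG$, respectively, gives a safe pair.
\end{theorem}

\subsubsection{Screening based on $\calB\cap\Omega$}

The second pair of rules tests whether a point of $\calB$ can reach the shell when its $j$-th coordinate does not have the sign of $\hat w_j$. One formula covers the four cases of this maximum in \cite[Lemma 3]{zhang2018}.

\begin{lemma}\label{lem:shell}
Let $j\in\hat V$ satisfy $0<|\hat w_j|\le r$, and put $x_j=\max\{|\hat w_j|,\,r/\sqrt{\hat p}\}$. Then
\[
M_j:=\max_{w\in\calB,\ \hat w_jw_j\le0}\|w\|_1
=\|\hat w\|_1-2|\hat w_j|+x_j+\sqrt{(\hat p-1)(r^2-x_j^2)} .
\]
\end{lemma}

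\begin{theorem}[Theorem 5 of \cite{zhang2018}]\label{thm:rules2}
For every $j\in\hat V$ and every minimizer $A^*$ of $F$,
\begin{align}
0<\hat w_j\le r\ \text{ and }\ M_j<\hat F(\hat V)-2\hat F(C)&\ \Longrightarrow\ j\in A^*, \tag{AES-2}\\
-r\le\hat w_j<0\ \text{ and }\ M_j<\hat F(\hat V)-2\hat F(C)&\ \Longrightarrow\ j\notin A^*. \tag{IES-2}
\end{align}
Adding the elements found by these rules to $\hE$ and $\hG$, respectively, gives a safe pair.
\end{theorem}

Since each update preserves safety, the four rules can be applied repeatedly and in any order.

\section{Comparison with Earlier Proofs}\label{sec:comparison}

The rules are exactly those tested in \cite{zhang2018}, so we compare proofs and report no experiments. The proof in \cite{zhang2018} quotes its hardest step. The shortest complete proof that we can assemble from earlier work starts from Lemma \ref{lem:greedy}, as ours does, and then has four stages.
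\begin{enumerate}
\item Introduce the minimum-norm base $s^*$ and derive its optimality condition over $B(F)$.
\item Show that \eqref{eq:qp} and \eqref{eq:qd} have no duality gap and that $w^*=-s^*$. This gives the plane and the inner radius of the shell.
\item Compare $s^*$ with a greedy vector to show that its level sets are tight, that is, satisfy $s^*(A)=F(A)$ \cite{cjk2014}. Deduce that $s^*$ solves the dual of \eqref{eq:sfm} and hence has minimum $\ell_1$ norm. This gives the outer radius.
\item Combine strong convexity of $P$ with weak duality to obtain the ball \cite{fercoq2015,zhang2018}.
\end{enumerate}
Our proof replaces these four arguments by one perturbation, followed by substitutions. The saving is largest for the outer radius, which needed the first three stages and now needs only $v=\sign(w^*)$. The ball already had a short proof, and the gain there is that it needs no separate principle.

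\begin{remark}
The duality theorems used in \cite{zhang2018} become consequences. Taking $v=\one_A$ in Lemma \ref{lem:key} shows that $-w^*\in B(F)$, and $v=w^*$ gives $G(w^*,-w^*)=0$. The proof of Lemma \ref{lem:sign} shows that the base $s=-w^*$ satisfies $\sum_j\min\{s_j,0\}=\min_AF(A)$, which is the nontrivial half of Edmonds' min--max theorem \cite{edmonds1970}.
\end{remark}

\begin{remark}
Our proofs of the plane and the outer radius apply even where the identity $w^*=-s^*$ is false. They use only the equality in Lemma \ref{lem:key} and the bound $\langle s,v\rangle\le f(v)$ for bases $s$, and neither needs submodularity. Both conclusions therefore hold for every set function with $F(\emptyset)=0$, every minimizer of $P$ and every base $\hat s$. For example, let $p=3$, $F(\emptyset)=F(V)=0$, $F(\{1\})=F(\{2\})=-1$, and $F=2$ on all other sets. The only base is $s^*=(-1,-1,2)$, and $P(-s^*)=9>P(0)$, so stage 2 fails.
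\end{remark}

\section{Conclusion}

We proved the optimum estimation theorem of \cite{zhang2018}, with its original hypotheses and constants, by testing one first-order condition against five vectors. The same condition gives the sign rule, and with it the safety of the four screening rules. The only fact about submodular functions needed beforehand is the greedy formula, whose short proof is included.

\appendix
\section{Appendix}

We prove the statements in the order in which they appear.

\subsection{Proof of Lemma \ref{lem:greedy}}\label{app:greedy}
\begin{proof}
This is the standard argument. Take an ordering that sorts $w$, with $S_k$ and $g$ as in Definition \ref{def:lovasz}, so that $g(S_k)=F(S_k)$ for all $k$. Let $A\subseteq V$. If $j_k\in A$, submodularity applied to $S_{k-1}$ and $A\cap S_k$ gives
\[
g_{j_k}\le F(A\cap S_k)-F(A\cap S_{k-1}).
\]
The right side is zero when $j_k\notin A$, so summing gives $g(A)\le F(A)$. Hence $g\in B(F)$. For any $s\in B(F)$ we have $s(V)=g(V)$, and summation by parts gives
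\[
\langle g-s,w\rangle=\sum_{k=1}^{p-1}(w_{j_k}-w_{j_{k+1}})\big(F(S_k)-s(S_k)\big)\ge0 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
\begin{proof}
For any real $t$ such that $f(w^*+tv)\le f(w^*)+tf(v)$, the optimality of $w^*$ gives
\begin{equation}\label{eq:perturb}
0\le P(w^*+tv)-P(w^*)\le t\big(f(v)+\langle w^*,v\rangle\big)+\tfrac12t^2\|v\|_2^2 .
\end{equation}
Every $t>0$ qualifies, because $f$ is a maximum of linear functions by Lemma \ref{lem:greedy}. Dividing by $t$ and letting $t\downarrow0$ proves \eqref{eq:key}.

Now let $v=\varphi(w^*)$ with $\varphi$ nondecreasing. An ordering that sorts $w^*$ also sorts $v$. For small $|t|$ it sorts $w^*+tv$ as well, since equal coordinates of $w^*$ move by the same amount and strict inequalities persist. The same greedy vector thus computes $f$ at all three points, so $f(w^*+tv)=f(w^*)+tf(v)$. Hence \eqref{eq:perturb} holds for small $t$ of both signs, and the coefficient of $t$ must vanish.
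\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
The equality in Lemma \ref{lem:key} with $\varphi\equiv1$ reads $-w^*(V)=F(V)$, so $w^*\in\calP$. With $\varphi=\sign$ and with $\varphi(x)=x$, the same equality and Lemma \ref{lem:greedy} give
\begin{align*}
\|w^*\|_1&=-f(\sign(w^*))\le-\langle\hat s,\sign(w^*)\rangle\le\|\hat s\|_1,\\
\|w^*\|_2^2&=-f(w^*)\le-\langle\hat s,w^*\rangle\le\|\hat s\|_2\|w^*\|_2 .
\end{align*}
In particular, $\|w^*\|_2\le\|\hat s\|_2$. Inequality \eqref{eq:key} with $v=\one_C$ and with $v=\hat w$ now gives
\begin{align*}
F(V)-2F(C)&\le-w^*(V)+2w^*(C)=w^*(C)-w^*(V\setminus C)\le\|w^*\|_1,\\
\|w^*-\hat w\|_2^2&=\|\hat w\|_2^2-2\langle w^*,\hat w\rangle+\|w^*\|_2^2
\le\|\hat w\|_2^2+2f(\hat w)+\|\hat s\|_2^2=2G(\hat w,\hat s).
\end{align*}
Thus $w^*\in\Omega$ and $w^*\in\calB$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sign}}
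\begin{proof}
For every $A\subseteq V$, inequality \eqref{eq:key} with $v=\one_A$ gives
\[
F(A)\ \ge\ -w^*(A)\ \ge\ -\sum_{j\in V}\max\{w_j^*,0\}.
\]
The second inequality is an equality exactly when $\{w^*>0\}\subseteq A\subseteq\{w^*\ge0\}$. For $A=\{w^*>0\}$ and $A=\{w^*\ge0\}$ the first is an equality too, since $\one_A$ is then a nondecreasing function of $w^*$. So these two sets minimize $F$, and the right side is the minimum value. Every minimizer therefore makes the second inequality an equality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:plane}}
\begin{proof}
The points of $\calP$ are the vectors $w=\hat w-\delta\one+u$ with $u\perp\one$. Such a point lies in $\calB$ exactly when $\|u\|_2^2\le r^2-\hat p\delta^2$. This bound is nonnegative, since $\calB\cap\calP\ne\emptyset$ by Theorem \ref{thm:main}. The vector $d=\one_{\{j\}}-\one/\hat p$ satisfies $d\perp\one$, $\|d\|_2^2=1-1/\hat p$ and $u_j=\langle u,d\rangle$. By Cauchy--Schwarz, $|u_j|\le\rho$, and both extremes are attained at multiples of $d$.
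\end{proof}

\subsection{Proof of Theorem \ref{thm:rules1}}
\begin{proof}
Let $\hat w^*$ be the optimum of \eqref{eq:qp} for $\hat F$. Since $(\hE,\hG)$ is safe, $A^*=\hE\cup(A^*\cap\hat V)$, and so $A^*\cap\hat V$ minimizes $\hat F$. Lemma \ref{lem:sign}, applied to $\hat F$, shows that for $j\in\hat V$,
\begin{equation}\label{eq:signs}
\hat w_j^*>0\ \Longrightarrow\ j\in A^*,\qquad \hat w_j^*<0\ \Longrightarrow\ j\notin A^*.
\end{equation}
By Theorem \ref{thm:main}, $w_j^{\min}\le\hat w_j^*\le w_j^{\max}$, and both rules follow. They hold for every minimizer $A^*$, so the enlarged pair is safe.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shell}}
\begin{proof}
Put $a=|\hat w_j|$. The feasible values of $w_j$ correspond to the numbers $x=|w_j-\hat w_j|\in[a,r]$, and $|w_j|=x-a$. For fixed $x$, the triangle and Cauchy--Schwarz inequalities give
\[
\sum_{i\ne j}|w_i|\le\|\hat w\|_1-a+\sqrt{(\hat p-1)(r^2-x^2)} .
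\]
If $\hat p=1$, both sides are zero. Otherwise equality is attained by moving each $\hat w_i$, $i\ne j$, away from zero by $\sqrt{(r^2-x^2)/(\hat p-1)}$. Hence $M_j=\|\hat w\|_1-2a+\max_{a\le x\le r}h(x)$, where
\[
h(x)=x+\sqrt{(\hat p-1)(r^2-x^2)} .
\]
The function $h$ is concave on $[0,r]$, and Cauchy--Schwarz gives $h(x)\le r\sqrt{\hat p}=h(r/\sqrt{\hat p})$. Its maximum over $[a,r]$ is therefore attained at $\max\{a,r/\sqrt{\hat p}\}=x_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rules2}}
\begin{proof}
Under either hypothesis, Theorem \ref{thm:main} gives $\hat w^*\in\calB$ and $\|\hat w^*\|_1\ge\hat F(\hat V)-2\hat F(C)>M_j$. By the definition of $M_j$, this forces $\hat w_j\hat w_j^*>0$. Both rules now follow from \eqref{eq:signs}. Since $A^*$ is an arbitrary minimizer, the enlarged pair is safe.
\end{proof}

\end{document}
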